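\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{A short proof of the low rank and sparsity of $A-AZ^*A$\\ in spline extension approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on an irregular domain can be approximated with periodic B-splines on a bounding box, and the resulting linear system can be solved with the AZ algorithm. The efficiency of this method rests on a theorem of Copp\'e and Huybrechs. If the boundary cuts $\#K$ of the B-splines, and $Z$ is formed with the canonical dual or with a compact discrete dual, then $A-AZ^*A$ has at most $\#K$ non-zero columns and $\mathcal O(\#K)$ elements above a threshold $\delta$. The known proof truncates the dual splines and depends on their exponential decay. We give a proof of a few lines that needs neither truncation nor decay. It identifies each column with the sampled projection error of a cut-off B-spline. For canonical duals the number of large elements is at most $Q\,\#K/\delta^2$, for every $\delta>0$, where $Q$ is $1$ in the continuous problem and the number of samples per cell in the discrete one. For fixed degrees and oversampling factors, a separate short argument improves the constant to $\mathcal O(\log^d(1/\delta))$ in $d$ dimensions as $\delta\to0$.
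\end{abstract}

\noindent\textbf{Keywords} \, B-spline, dual spline basis, AZ algorithm, frames, oversampling, sparsity

\medskip
\noindent\textbf{Mathematics Subject Classification (2010)} \, 65D07, 65D15, 65F20

\section{Introduction}

Tensor product splines on a box are easy to work with, and their restrictions to a subset $\Omega$ of any shape can be used to approximate functions on $\Omega$. The price is a least squares system $Ax=b$ that may be severely ill-conditioned, although regularization can still yield accurate approximations~\cite{frames}. The AZ algorithm~\cite{az} reduces such a system to one with matrix $A-AZ^*A$, where $Z$ is derived from a dual basis on the box. It is fast when that matrix has low rank, and faster still when it is also sparse.

Copp\'e and Huybrechs established both properties for B-splines in the main theorem of~\cite[\S5.1]{splines}. Their bound on the rank is elementary. The bulk of their proof concerns the number of large elements, since the canonical dual splines are in general not compactly supported. They truncate the duals, estimate the effect on $Z$ and on $A-AZ^*A$, and then follow the supports through the matrix product. This requires exponential decay of the duals. On an oversampled grid they obtain that decay from a factorization of sampled B-splines and a monotonicity lemma for their Fourier transforms, both with separate cases according to parity. Later analyses of the AZ algorithm for localized bases also proceed through supports: by index sets of overlapping functions for compactly supported wavelets~\cite{wavelets}, and by truncation for Gaussian radial basis functions~\cite{rbf}.

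In this paper we observe that the large elements can be counted without being located. With $P$ the projection onto the spline space and $\chi$ the indicator function of $\Omega$, column $l$ of $A-AZ^*A$ is obtained by applying a contraction to
\[
(I-P)(\chi\phi_l).
\]
This function is zero unless the boundary cuts the B-spline $\phi_l$. If $P$ is orthogonal, its norm is at most $\|\phi_l\|$, and a vector of bounded norm has a bounded number of elements above any threshold. For canonical duals, that is the whole argument.

The ingredients have precedents. The treatment of uncut B-splines is that of~\cite{splines}. The operator $(I-P)\chi P$ is the Hankel operator from the theory of concentration operators~\cite{mrs,mrsv}. Counting by means of a sum of squares is the classical way to bound the number of eigenvalues in a plunge region, and was applied to Fourier extension in~\cite{fe}. An orthogonal projection is used in~\cite[Lemma~4.4]{rbf} to bound $\|I-AZ^*\|$. Our contribution is to apply a norm bound to the individual columns, which removes the decay of the duals from the theorem altogether.

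We introduce the splines and their duals in~\S\ref{s:splines} and the matrices $A$ and $Z$ in~\S\ref{s:scheme}, for the continuous and the discrete problem at once. The theorem and its proof follow in~\S\ref{s:structure}. As in~\cite{splines}, the proof uses exact biorthogonality, and Remark~\ref{r:truncated} states what holds for approximate duals. The rest of the paper is not needed for that proof. In~\S\ref{s:consequences} we sharpen the dependence on the threshold and deduce the operation counts of~\cite{splines}, under the assumption made there on the size of the boundary. Appendix~\ref{app:duals} verifies that the duals exist.

\section{Periodic B-splines and their duals}\label{s:splines}

Let $\beta^0$ be the indicator function of $[-\frac12,\frac12)$ and let $\beta^p=\beta^{p-1}\star\beta^0$. The function $\beta^p$ is non-negative, it vanishes outside $[-\frac{p+1}2,\frac{p+1}2]$, and its integer translates sum to one. Given degrees $p_1,\dots,p_d\ge0$ and sizes $N_1,\dots,N_d\ge1$, we put $N=N_1\cdots N_d$ and define $N$ periodic B-splines on $[0,1)^d$ by
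\[
\phi_l(t)=\prod_{i=1}^d\sum_{j\in\Z}\beta^{p_i}\bigl(N_i(t_i-j)-l_i\bigr),\qquad l_i=0,\dots,N_i-1.
\]
They satisfy $\phi_l\ge0$ and $\sum_l\phi_l=1$.

We work in $H=L^2(X,\mu)$, with one of two choices of $X$ and $\mu$.
\begin{itemize}
\item In the \emph{continuous setting}, $X=[0,1)^d$ and $\mu$ is $N$ times the Lebesgue measure. This weight replaces the factor $N^{1/2}$ in the basis functions of~\cite{splines} and leads to the same matrices. We put $q_1=\dots=q_d=1$.
\item In the \emph{discrete setting}, $X\subset[0,1)^d$ is the grid of points with coordinates $m_i/(q_iN_i)$, $m_i\in\Z$, for integers $q_i\ge1$, and $\mu$ is the counting measure.
\end{itemize}
In both settings $\mu(X)=NQ$ with $Q=q_1\cdots q_d$. The $N$ B-splines have equal integrals and sum to one, so $\int\phi_l\,d\mu=Q$. By convexity, the synthesis operator $T:\C^N\to H$, $Tc=\sum_lc_l\phi_l$, satisfies
\begin{equation}\label{eq:bessel}
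\|Tc\|^2\le\int\sum_l|c_l|^2\phi_l\,d\mu=Q\|c\|^2,\qquad\text{and in particular}\qquad\|\phi_l\|^2\le Q.
\end{equation}

A \emph{dual} is a family of functions $\tilde\phi_k\in H$ with $(\phi_l,\tilde\phi_k)=\delta_{k,l}$. We denote its synthesis operator by $\tilde T$ and put $P=T\tilde T^*$, so that
\begin{equation}\label{eq:P}
Pf=\sum_k(f,\tilde\phi_k)\,\phi_k\qquad\text{and}\qquad P\phi_l=\phi_l.
\end{equation}
Two kinds of dual are used in~\cite{splines}.

\paragraph{Canonical duals.} In either setting, the dual that lies in the spline space $V=\operatorname{span}\{\phi_l\}$ is given by $\tilde T=TG^{-1}$, where $G=T^*T$ is the Gram matrix. In this case $P=T(T^*T)^{-1}T^*$ is the orthogonal projection onto $V$.

\paragraph{Compact discrete duals.} In the discrete setting, one may instead start from real sequences $h_i$, supported in $[-L_i,L_i]$ and independent of $N$, such that
\begin{equation}\label{eq:compact}
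\sum_{m\in\Z}h_i(m)\,\beta^{p_i}(m/q_i-l)=\delta_{0,l},\qquad l\in\Z.
\end{equation}
Periodisation yields a dual whose value at the grid point with index $m$ is $\prod_i\sum_{j\in\Z}h_i(m_i-q_ik_i-q_iN_ij)$.

\section{The approximation problem and its AZ pairs}\label{s:scheme}

Let $\Omega\subset[0,1]^d$ be measurable, and let $\chi$ denote multiplication by its indicator function in $H$. A function $f$ is approximated on $\Omega$ by solving $Ax=b$ in the least squares sense, with $A=ST$ and $b=Sf$. Here $S$ is a sampling operator. Together with the matrix $Z$ of~\cite[\S4.2]{splines}, it is given by
\[
\begin{array}{lll}
\text{continuous setting:}& Sf=T^*\chi f,& Z=\tilde T^*\tilde T=G^{-1},\\[3pt]
\text{discrete setting:}& Sf=\bigl(f(t)\bigr)_{t\in X\cap\Omega},\quad& Z=S\tilde T.
\end{array}
\]
Thus $A$ is the Gram matrix of the B-splines on $\Omega$ in the first case, and their collocation matrix in the second. We call $(A,Z)$ an \emph{AZ pair}. The AZ algorithm solves $(A-AZ^*A)x_1=(I-AZ^*)b$ and returns $x=x_1+Z^*(b-Ax_1)$.

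In both settings we have
\begin{equation}\label{eq:S}
S\chi=S,\qquad Z^*S=\tilde T^*\chi,\qquad\|S\|\le1.
\end{equation}
Indeed, in the continuous setting $G^{-1}T^*=\tilde T^*$, and $\|T\|\le1$ by~\eqref{eq:bessel}. In the discrete setting $S$ is a restriction, with $S^*S=\chi$.

\section{The structure of $A-AZ^*A$}\label{s:structure}

We collect the B-splines that are cut by the boundary in the index set
\[
K=\{\,l \mid \phi_l\text{ is non-zero both somewhere in }X\cap\Omega\text{ and somewhere in }X\setminus\Omega\,\}.
\]
The sets $K$ of~\cite{splines} are defined with closed supports and contain this one, so the bounds below hold for them too. The following is the main theorem of~\cite{splines}, with an arbitrary threshold and explicit constants.

\begin{theorem}\label{thm:main}
Let $(A,Z)$ be the continuous AZ pair, or the discrete AZ pair formed with the canonical dual or with a compact dual. For every $\delta>0$, the matrix $A-AZ^*A$ has
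\begin{enumerate}
\item at most $\#K$ non-zero columns,
\item rank at most $\#K$,
\item at most $C\,\#K$ rows that contain an element of modulus greater than $\delta$,
\item at most $C\,\#K$ elements of modulus greater than $\delta$.
\end{enumerate}
The constant $C$ is independent of $N$ and $\Omega$. For the canonical duals one can take $C=Q/\delta^2$. For a compact dual one can take $C=\prod_i\bigl(2q_i(p_i+1)+2L_i+1\bigr)$, and $\delta=0$ is allowed.
\end{theorem}

\begin{proof}
By~\eqref{eq:S} we have $A=S\chi T$ and $AZ^*A=ST\tilde T^*\chi T=SP\chi T$. Hence column $l$ of $A-AZ^*A$ is
\begin{equation}\label{eq:column}
v_l=S(I-P)(\chi\phi_l).
\end{equation}

\emph{Statements 1 and 2.} If $l\notin K$, then $\chi\phi_l$ is either $0$ or $\phi_l$, and $v_l=0$ by~\eqref{eq:P}.

\emph{Statements 3 and 4.} It now suffices to show that each $v_l$ has at most $C$ elements of modulus greater than $\delta$. For a canonical dual, $S$, $I-P$ and $\chi$ all have norm at most one. Therefore
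\[
\|v_l\|^2\le\|\phi_l\|^2\le Q,
\]
and at most $Q/\delta^2$ elements of $v_l$ can exceed $\delta$ in modulus.

For a compact dual, measure periodic distances along axis $i$ in units of $1/N_i$. Then $\phi_k$ and $\tilde\phi_k$ vanish beyond distance $(p_i+1)/2$ and $L_i/q_i$, respectively, from their common centre. By~\eqref{eq:P}, $(I-P)(\chi\phi_l)$ vanishes beyond distance $p_i+1+L_i/q_i$ from the centre of $\phi_l$. This leaves at most $C$ grid points.
\end{proof}

\begin{remark}\label{r:rows}
In the continuous setting $A-AZ^*A=A-AG^{-1}A$ is Hermitian. Its rows outside $K$ therefore vanish as well, and statement~3 holds with $C=1$ and $\delta=0$.
\end{remark}

\begin{remark}\label{r:truncated}
The truncated duals that also appear in~\cite{splines} are only approximately biorthogonal. Suppose that $Z'$ differs from $Z$ by at most $\epsilon$ in each element. The matrix $A$ is non-negative, with row sums at most $1$ and column sums at most $Q$, so the elements of $A(Z'-Z)^*A$ are bounded by $Q\epsilon$. Hence, for $Z'$, statements 3 and 4 hold with threshold $\delta+Q\epsilon$, and statements 1 and 2 hold up to an elementwise perturbation of size $Q\epsilon$. That perturbation cannot be omitted: if $\Omega$ is the whole box, then $K$ is empty and statement~1 is equivalent to $(Z')^*A=I$.
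\end{remark}

\section{Small thresholds and computational cost}\label{s:consequences}

\subsection{The dependence on the threshold}

The theorem in~\cite{splines} does not say how $C$ depends on $\delta$, but the exponential decay used there leads to a much slower growth than $\delta^{-2}$. This refinement also follows from~\eqref{eq:column}. It takes one further fact, proved in Lemma~\ref{lem:gram}: the eigenvalues of $G/Q$ lie in $[a,1]$, for some $a>0$ that depends only on the $p_i$ and $q_i$. We then approximate $P$ by a polynomial in a local operator, a device due to Demko, Moss and Smith~\cite{dms} for band matrices and to Bank and Yserentant~\cite{by} for $L^2$ projections.

\begin{theorem}\label{thm:log}
For the canonical duals and $0<\delta<\sqrt Q$, Theorem~\ref{thm:main} holds with
\[
C=\prod_{i=1}^d\bigl(2(n+1)(p_i+1)q_i+1\bigr),\qquad n=\bigl\lceil a^{-1}\log(\sqrt Q/\delta)\bigr\rceil.
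\]
\end{theorem}

\begin{proof}
The self-adjoint operator $F=Q^{-1}TT^*$ vanishes on $V^\perp$, and on $V$ it has the same eigenvalues as $G/Q$. Hence $\|(I-F)^n-(I-P)\|\le(1-a)^n\le\delta/\sqrt Q$. By~\eqref{eq:column}, $v_l$ differs from
\[
w_l=S(I-F)^n(\chi\phi_l)
\]
by at most $\delta$ in norm. So an element of $v_l$ can exceed $\delta$ in modulus only where $w_l$ is non-zero.

Since $Ff=Q^{-1}\sum_k(f,\phi_k)\phi_k$, each application of $I-F$ extends a support by at most $p_i+1$ units in either direction along axis $i$. The non-zero elements of $w_l$ thus belong to grid points, or in the continuous setting to centres of B-splines, within $(n+1)(p_i+1)$ units of the centre of $\phi_l$. There are at most $C$ of these.
\end{proof}

\subsection{The reduced AZ algorithm}

The reduced AZ algorithm of~\cite[\S5.3]{splines} retains the columns of $A-AZ^*A$ with index in $K$ and the rows that contain an element of modulus greater than $\delta$. It solves the remaining system with a dense pivoted QR factorization. For the continuous pair and for compact duals one can take $\delta=0$, so that only zeros are discarded.

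\begin{corollary}
Fix $d$, the $p_i$ and $q_i$, the dual and the threshold, and assume that $\#K=\mathcal O(N^{(d-1)/d})$. Given $K$, $b$ and the non-zero elements of $A$, the reduced AZ algorithm can be carried out in $\mathcal O(N^{3(d-1)/d})$ operations if $d\ge2$. If $d=1$, it takes $\mathcal O(N\log N)$ operations with a canonical dual and $\mathcal O(N)$ with a compact dual.
\end{corollary}

\begin{proof}
The matrix $A$ has $\mathcal O(N)$ rows and $\mathcal O(1)$ non-zero elements in each row and column. For a compact dual the same is true of $Z$, so each column of $A-AZ^*A$ costs $\mathcal O(N)$ operations. For a canonical dual, $Z^*$ equals $G^{-1}$ or $G^{-1}A^*$. The matrix $G$ is a Kronecker product of circulant matrices, so all columns of $G^{-1}$ are cyclic shifts of the first, which the FFT yields in $\mathcal O(N\log N)$ operations. A column of $Z^*A$ combines $\mathcal O(1)$ of them, and again each column of $A-AZ^*A$ costs $\mathcal O(N)$.

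By Theorem~\ref{thm:main} and Remark~\ref{r:rows}, the reduced system has $\#K$ columns and $\mathcal O(\#K)$ rows. Forming and solving it takes $\mathcal O(N\,\#K+(\#K)^3)$ operations. The two remaining products with $Z^*$ cost $\mathcal O(N\log N)$, or $\mathcal O(N)$ for a compact dual. Substituting the bound on $\#K$ gives the result.
\end{proof}

\section{Concluding remarks}

We have derived all four statements on the structure of $A-AZ^*A$, for both AZ pairs, from the single formula~\eqref{eq:column}. For canonical duals, the proof uses only that $P$ is an orthogonal projection that fixes the B-splines, and that the B-splines form a non-negative partition of unity with equal integrals. It involves neither Fourier analysis nor the conditioning of $G$. The smallest eigenvalue of $G$ enters only when one asks for logarithmic dependence on the threshold.

\appendix
\section{Existence of the duals}\label{app:duals}

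In Theorem~\ref{thm:main} the dual is part of the data. For completeness we check that such data exist, and we obtain the constant $a$ of Theorem~\ref{thm:log}.

\subsection{Canonical duals}

The positivity of~\eqref{eq:poisson} below is classical~\cite[Lemma~6]{schoenberg}. It suffices for every oversampling factor, because additional sample points only add squares to an eigenvalue.

\begin{lemma}\label{lem:gram}
In both settings there is an $a>0$, depending only on the $p_i$ and $q_i$, such that the eigenvalues of $G/Q$ lie in $[a,1]$ for all $N_1,\dots,N_d$.
\end{lemma}

\begin{proof}
The upper bound is~\eqref{eq:bessel}. For the lower bound we may take $d=1$, since $G$ is a Kronecker product. Then $G$ is circulant, with eigenvectors $c=(e^{2\pi\mathrm ik\xi})_k$ for $\xi=0,\frac1N,\dots,\frac{N-1}N$. We have $Tc(t)=E_\xi(Nt)$, where
\[
E_\xi(x)=\sum_{k\in\Z}e^{2\pi\mathrm ik\xi}\beta^p(x-k).
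\]
As $|E_\xi|$ has period one, the eigenvalue $\|Tc\|^2/\|c\|^2$ equals
\[
g(\xi)=\int_0^1|E_\xi(x)|^2\,dx\qquad\text{or}\qquad g(\xi)=\sum_{m=0}^{q-1}|E_\xi(m/q)|^2,
\]
according to the setting. In either case $g$ is a trigonometric polynomial that does not depend on $N$, so it suffices to show that $g$ has no real zero. Since $E_\xi$ is continuous at $x=0$, this follows if $E_\xi(0)\ne0$ for all $\xi\in[0,1)$.

If $p=0$ or $\xi=0$, then $E_\xi(0)=1$. Otherwise we apply the Poisson summation formula to $\beta^p$, whose Fourier transform is $(\sin\pi\xi/\pi\xi)^{p+1}$. Pairing the terms $m$ and $-m-1$ gives
\begin{equation}\label{eq:poisson}
E_\xi(0)=\Bigl(\frac{\sin\pi\xi}{\pi}\Bigr)^{p+1}\sum_{m=0}^\infty(-1)^{m(p+1)}\Bigl(\frac1{(m+\xi)^{p+1}}+\frac1{(m+1-\xi)^{p+1}}\Bigr).
\end{equation}
The first term of the series is positive. The terms decrease strictly in modulus, and they are either all positive or alternating. Hence $E_\xi(0)>0$.
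\end{proof}

On the real line, the B-spline coefficients of the canonical dual are the Fourier coefficients of $1/g$. That function is analytic, so the lemma also yields the exponential decay proved in~\cite{splines} for $p\ge1$, with and without oversampling.

\subsection{Compact discrete duals}

For $p\ge1$ and $q\ge2$ a solution of~\eqref{eq:compact} is obtained, as in~\cite{splines}, from an interpolation problem. The Schoenberg--Whitney theorem~\cite{sw} states that for $x_{-L}<\dots<x_L$ the matrix $\bigl(\beta^p(x_m-l)\bigr)_{|m|,|l|\le L}$ is invertible if its diagonal elements are non-zero. Take $x_m=m/q$, and let $L\ge0$ be the least integer with $L(1-1/q)\ge(p-1)/2$. Then $L(1-1/q)<(p+1)/2$, so the diagonal elements are positive. Thus~\eqref{eq:compact} can be solved for $|l|\le L$ by a sequence supported in $[-L,L]$. The equations with $|l|>L$ hold automatically, because there $|m/q-l|\ge(p+1)/2$ for all $|m|\le L$.

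\end{document}
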